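\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathrm{w}}
\newcommand{\Tt}{\widetilde{T}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title{Weighted $\ell_1$ minimization with multiple weighting sets:\\ a short proof by rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the theorem of Mansour and Y{\i}lmaz on stable and robust recovery by weighted $\ell_1$ minimization with several support estimates. Instead of splitting the reconstruction error into sorted blocks, we round it to one sparse vector. The weights then enter through just two Euclidean norms. The argument gives smaller error constants, places no limit on the sizes of the support estimates, and covers a range of weights in which a step of the original proof fails. It also yields the later theorem of Needell, Saab and Woolf.
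\end{abstract}

\section{Introduction}

Many signals met in practice are close to sparse in a suitable basis, and compressed sensing uses this to reconstruct them from few linear measurements. A signal $x\in\R^N$ is observed through
\[
y=Ax+e,\qquad \|e\|_2\le\epsilon,
\]
where the $n\times N$ matrix $A$ and the noise level $\epsilon\ge0$ are known. Cand\`es, Romberg and Tao \cite{CRT} proved that $\ell_1$ minimization recovers $x$ stably and robustly when $A$ nearly preserves the lengths of sparse vectors.

If one can guess where the large entries of $x$ lie, it is natural to penalize those positions less. This leads to \emph{weighted $\ell_1$ minimization},
\begin{equation}\label{eq:prog}
\min_{u\in\R^N}\ \|u\|_{1,\w}\quad\text{subject to}\quad\|Au-y\|_2\le\epsilon,
\end{equation}
with weights $\w\in[0,1]^N$ and $\|u\|_{1,\w}=\sum_i\w_i|u_i|$. Friedlander, Mansour, Saab and Y{\i}lmaz \cite{FMSY} analyzed \eqref{eq:prog} for one support estimate, and Mansour and Y{\i}lmaz \cite[Theorem 3.3]{MY} extended the guarantee to several estimates with separate weights. Needell, Saab and Woolf \cite{NSW} proved a version with a different constant. Chen and Ge \cite{CG} combined that constant with the polytope method of Cai and Zhang \cite{CZ} to obtain another recovery condition.

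The proofs in \cite{FMSY,MY,NSW} share a plan. They rearrange sums over intersections of the support estimates to bound the unweighted $\ell_1$ norm of the error off the support. They then sort the error into blocks and estimate its head and tail separately. Our proof of the theorem of \cite{MY} needs none of these steps. It rounds the error to a single sparse vector and bounds the cost of the rounding by the Cauchy--Schwarz inequality.

Section \ref{sec:background} fixes notation and recalls the earlier guarantees. Section \ref{sec:main} gives an example that the earlier arguments do not handle, followed by two lemmas and the theorem. The proofs are in the appendix and use no outside results.

\section{Compressed sensing with support estimates}\label{sec:background}

Fix an integer $k\ge1$, and let $T_0$ be the support of a best $k$-term approximation of $x$, so that $|T_0|\le k$. We write $u_T$ for the restriction of a vector $u$ to a set $T$, and we put
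\[
\sigma=\|x_{T_0^c}\|_{1,\w}.
\]

\subsection{Restricted isometry overview}

\begin{defn}[\cite{CT}]
The restricted isometry constant $\delta_s$ of $A$ is the least $\delta\ge0$ such that
\[
(1-\delta)\|u\|_2^2\le\|Au\|_2^2\le(1+\delta)\|u\|_2^2
\]
whenever $u$ is $s$-sparse, that is, has at most $s$ nonzero entries.
\end{defn}

The guarantees of \cite{CRT,FMSY,MY,NSW} can be written in one form, with a parameter $b\ge0$. They assume that, for some $a\in\frac1k\Z$ with $a>1$,
\begin{equation}\label{eq:cond}
b^2(1+\delta_{ak})<a(1-\delta_{(a+1)k}).
\end{equation}
For $b>0$ this is the same as $\delta_{ak}+\frac{a}{b^2}\delta_{(a+1)k}<\frac{a}{b^2}-1$. They conclude that a solution $x^\#$ of \eqref{eq:prog} satisfies
\begin{equation}\label{eq:bound}
\|x^\#-x\|_2\le C_0(b)\,\epsilon+C_1(b)\,k^{-1/2}\sigma,
\end{equation}
where, with $D(b)=\sqrt{1-\delta_{(a+1)k}}-\frac{b}{\sqrt a}\sqrt{1+\delta_{ak}}>0$,
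\[
C_0(b)=\frac{2(1+b/\sqrt a)}{D(b)},\qquad
C_1(b)=\frac{2\big(\sqrt{1-\delta_{(a+1)k}}+\sqrt{1+\delta_{ak}}\big)}{\sqrt a\,D(b)}.
\]
Unweighted $\ell_1$ minimization corresponds to $b=1$. A smaller $b$ gives a weaker hypothesis and a stronger conclusion.

\subsection{Weighted $\ell_1$ guarantees}\label{sec:weights}

Let $\Tt_1,\dots,\Tt_m\subseteq\{1,\dots,N\}$ be disjoint sets with union $\Tt$. Their relative sizes $\rho_j$ and accuracies $\alpha_j$ are given by $|\Tt_j|=\rho_jk$ and $|\Tt_j\cap T_0|=\alpha_j\rho_jk$. Let $\w$ equal $\omega_j\in[0,1]$ on $\Tt_j$ and $1$ outside $\Tt$. Then
\[
\sigma=\sum_{j=1}^m\omega_j\|x_{\Tt_j\cap T_0^c}\|_1+\|x_{\Tt^c\cap T_0^c}\|_1.
\]
The theorem of Mansour and Y{\i}lmaz, set up for $\rho_j\le a$, states that \eqref{eq:cond} implies \eqref{eq:bound} when $b$ is
\begin{equation}\label{eq:gamma}
\gamma=\sum_{j=1}^m\omega_j-(m-1)+\sum_{j=1}^m(1-\omega_j)\sqrt{1+\rho_j-2\alpha_j\rho_j}.
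\end{equation}
The case $m=1$ is due to \cite{FMSY}. Needell, Saab and Woolf \cite[Theorem 2]{NSW} order the weights as $1=\omega_0\ge\omega_1\ge\dots\ge\omega_m$, assume $\sum_j(1-\alpha_j)\rho_j\le a$, and prove the implication when $b$ is
\begin{equation}\label{eq:K}
K=\omega_m+\sum_{j=1}^m(\omega_{j-1}-\omega_j)\Big(1+\sum_{l\ge j}(\rho_l-2\alpha_l\rho_l)\Big)^{1/2}.
\end{equation}

\section{Recovery with multiple support estimates by rounding}\label{sec:main}

\subsection{One accurate and one inaccurate estimate: a motivating example}

Write $h=x^\#-x$. The proof in \cite{MY} bounds $\|h_{T_0^c}\|_1$ by $\gamma\sqrt k\,\|h_S\|_2+2\sigma$ for a certain set $S\supseteq T_0$. To do so, it multiplies the inequality $\|h_{T_0}\|_1\le\sqrt k\,\|h_S\|_2$ by $\sum_j\omega_j-(m-1)$. This factor can be negative when $m\ge2$, and the bound can then fail.

For example, let $x$ have exactly $k$ nonzero entries, and let $e=0$ and $\epsilon>0$. Take $\Tt_1=T_0$, a disjoint set $\Tt_2$ of size $k$, and $\omega_1=\omega_2=0$. Then $\sigma=0$ and $\gamma=\sqrt2-1$. If $h$ is a small positive multiple of the indicator vector of $\Tt_2$, then $x+h$ solves \eqref{eq:prog}, and yet
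\[
\|h_{T_0^c}\|_1=\sqrt k\,\|h\|_2>\gamma\sqrt k\,\|h\|_2.
\]
Here $K=1>\gamma$, so the theorem of \cite{NSW} does not contain that of \cite{MY}. The example suggests working with a quantity other than $\|h_{T_0^c}\|_1$.

\subsection{Rounding to a sparse vector}

We use the number $R$ in the following lemma, which extends the lower restricted isometry bound to vectors that are not sparse.

\begin{lemma}\label{lem:round}
Let $h\in\R^N$, $\lambda>0$ and $g_i=\min(|h_i|,\lambda)$. Suppose that $\|g\|_1=d\lambda$ for an integer $d\ge1$, and put $R=(d\lambda^2-\|g\|_2^2)^{1/2}$. Then
\[
(1-\delta_d)\|h\|_2^2\le\|Ah\|_2^2+(\delta_2+\delta_d)R^2.
\]
\end{lemma}

Note that $R$ is real because $\|g\|_2^2\le\lambda\|g\|_1$. The lemma is proved in Appendix \ref{app:round}.

\begin{rem}
The rounding procedure is not new. Moving mass between two coordinates while controlling an objective is the pipage rounding of Ageev and Sviridenko \cite{AS}; its random counterpart is the pivotal method of Deville and Till\'e \cite{DT}. The threshold $\lambda$ is the one used in variance-optimal sampling and sparsification \cite{CDKLT,WW}. The closest precedents we know for the inequality are Oliveira's transfer principle \cite[Lemma 5.1]{O}, which passes from sparse to general vectors by Maurey's sampling argument, and the representation of a polytope by sparse vectors in \cite[Lemma 1.1]{CZ}.
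\end{rem}

\subsection{Stable and robust recovery}

Apart from $\sigma$, the weights enter the proof only through
\begin{equation}\label{eq:kappa}
P=\Big(\sum_{i\in T_0}\w_i^2\Big)^{1/2},\qquad
Q=\Big(k+\sum_{i\notin T_0}(1-\w_i)^2\Big)^{1/2},\qquad
\kappa=\frac{P+Q}{\sqrt k}-1.
\end{equation}
Since $Q\ge\sqrt k$, we have $\kappa\ge0$.

\begin{lemma}\label{lem:weights}
For the weights of Section \ref{sec:weights}, $\kappa\le\gamma$.
\end{lemma}

We can now state the theorem of \cite{MY}, in a slightly stronger form.

\begin{theorem}\label{thm:main}
Let $x\in\R^N$ and $y=Ax+e$ with $\|e\|_2\le\epsilon$. Let $\Tt_1,\dots,\Tt_m$ be disjoint sets of any sizes, with weights $\omega_1,\dots,\omega_m\in[0,1]$, and define $\w$, $\sigma$ and $\gamma$ as in Section \ref{sec:weights}. Suppose that
\[
\gamma^2(1+\delta_{ak})<a(1-\delta_{(a+1)k})
\]
for some $a\in\frac1k\Z$ with $a>1$. Then every solution $x^\#$ of \eqref{eq:prog} satisfies
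\begin{equation}\label{eq:main}
\|x^\#-x\|_2\le\frac{2}{D(\gamma)}\Big(\epsilon+\sqrt{\frac{1+\delta_{ak}}{ak}}\;\sigma\Big)
\le C_0(\gamma)\,\epsilon+C_1(\gamma)\,k^{-1/2}\sigma.
\end{equation}
\end{theorem}

Appendices \ref{app:weights} and \ref{app:main} contain the proofs of Lemma \ref{lem:weights} and Theorem \ref{thm:main}.

\begin{rem}\label{rem:general}
The proof uses nothing about $\gamma$ except that $\gamma\ge\kappa$. The theorem therefore holds for every $\w\in[0,1]^N$, with $\gamma$ replaced by any $b\ge\kappa$.
\end{rem}

\begin{rem}
The theorem of \cite{NSW} follows as well, without its size restriction. Order the weights as in \eqref{eq:K}, and let $\w^{(j)}$ be $0$ on $\Tt_j\cup\dots\cup\Tt_m$ and $1$ elsewhere. Then
\[
\w=\omega_m\mathbf 1+\sum_{j=1}^m(\omega_{j-1}-\omega_j)\w^{(j)}
\]
is a convex combination. We have $\kappa(\mathbf 1)\le1$, and Lemma \ref{lem:weights} for a single set bounds $\kappa(\w^{(j)})$ by the $j$th square root in \eqref{eq:K}. As $\kappa$ is convex in $\w$, we get $\kappa\le K$, and Remark \ref{rem:general} applies.
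\end{rem}

\section{Conclusion}

We derived the recovery theorem for multiple weighting sets from a rounding lemma, the Cauchy--Schwarz inequality and an elementary inequality for square roots. The constants $\gamma$ of \cite{MY} and $K$ of \cite{NSW} both turn out to be upper bounds for one convex function $\kappa$ of the weights. We have not sought the best recovery condition; without weights, the sharp condition $\delta_{(a+1)k}<\sqrt{a/(a+1)}$ of \cite{CZ} is weaker than \eqref{eq:cond}. It would be interesting to know whether that condition has a weighted analogue in terms of $\kappa$.

\appendix

\section{Proof of Lemma \ref{lem:round}}\label{app:round}

Changing the signs of columns of $A$ preserves its restricted isometry constants, so we may assume $h\ge0$. The quadratic form
\[
F(u)=\|Au\|_2^2-(1+\delta_2)\|u\|_2^2
\]
is nonpositive on $2$-sparse vectors. Hence it is concave along every line with a $2$-sparse direction.

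Start from $u=h$, for which $\sum_i\min(u_i,\lambda)=d\lambda$. If some entry $u_i$ lies in $(0,\lambda)$, then so does another entry $u_j$, because $d$ is an integer. Vary these two entries within $[0,\lambda]$, keeping their sum fixed. This traces a segment through $u$ on which $F$ is concave, so we can move $u$ to an endpoint without increasing $F$. The move preserves $\sum_i\min(u_i,\lambda)$ and leaves fewer entries in $(0,\lambda)$. Repeat until none is left.

The final vector $u$ has exactly $d$ nonzero entries, each at least $\lambda$. The entries exceeding $\lambda$ are the same in $u$ and $h$, so $\|u\|_2^2-d\lambda^2=\|h\|_2^2-\|g\|_2^2$, that is, $\|u\|_2^2=\|h\|_2^2+R^2$. Since $\|Au\|_2^2\ge(1-\delta_d)\|u\|_2^2$,
\[
-(\delta_2+\delta_d)\big(\|h\|_2^2+R^2\big)\le F(u)\le F(h)=\|Ah\|_2^2-(1+\delta_2)\|h\|_2^2.
\]
Rearranging gives the claim. \qed

\section{Proof of Lemma \ref{lem:weights}}\label{app:weights}

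Put $f(t)=\sqrt{1+t}-1$, $p_j=\alpha_j\rho_j$ and $q_j=(1-\alpha_j)\rho_j$. Then $\sum_jp_j\le1$ and
\[
\gamma=1+\sum_j(1-\omega_j)f(q_j-p_j).
\]
For $s,t,s+t\ge-1$, the number $f(s)+f(t)-f(s+t)$ has the sign of $st$, as one sees by squaring $\sqrt{1+s}+\sqrt{1+t}$ and $1+\sqrt{1+s+t}$.

As functions of $(\omega_1,\dots,\omega_m)$, $\gamma$ is affine and $\kappa$ is convex, since $P$ and $Q$ are norms of affine maps. So it suffices to prove $\kappa\le\gamma$ at the vertices of $[0,1]^m$. There, with sums over those $j$ for which $\omega_j=0$,
\[
\kappa-1\le f\Big(-\sum p_j\Big)+f\Big(\sum q_j\Big)
\le\sum\big(f(-p_j)+f(q_j)\big)
\le\sum f(q_j-p_j)=\gamma-1.
\]
The three inequalities use $|T_0|\le k$, the case $st\ge0$, and the case $st\le0$, respectively. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $h=x^\#-x$ and $d=(a+1)k$. The hypothesis gives $\delta_d<1$ and $D(\gamma)>0$. We begin with the two standard observations of \cite{CRT}. Since $x$ is feasible, $\|Ah\|_2\le2\epsilon$ and $\|x+h\|_{1,\w}\le\|x\|_{1,\w}$. By the triangle and Cauchy--Schwarz inequalities, the latter implies
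\begin{equation}\label{eq:cone}
\|h_{T_0^c}\|_{1,\w}\le\|h_{T_0}\|_{1,\w}+2\sigma\le P\|h\|_2+2\sigma.
\end{equation}

If $h$ is $d$-sparse, then $\sqrt{1-\delta_d}\,\|h\|_2\le2\epsilon$, which suffices. Otherwise the continuous function $\lambda\mapsto\sum_i\min(|h_i|/\lambda,1)$ exceeds $d$ for small $\lambda>0$ and tends to $0$ as $\lambda\to\infty$. Choose $\lambda$ where it equals $d$, and let $g$ and $R$ be as in Lemma \ref{lem:round}. Since $k+ak=d$ and $\|g\|_2^2+R^2=d\lambda^2$, two applications of Cauchy--Schwarz and \eqref{eq:cone} give
\begin{align*}
\sqrt k\,\|g\|_2+\sqrt{ak}\,R\ \le\ d\lambda
&=\Big(\sum_{i\in T_0}g_i+\sum_{i\notin T_0}(1-\w_i)g_i\Big)+\sum_{i\notin T_0}\w_ig_i\\
&\le Q\|g\|_2+P\|h\|_2+2\sigma.
\end{align*}
As $Q\ge\sqrt k$ and $\|g\|_2\le\|h\|_2$, Lemma \ref{lem:weights} yields
\[
\sqrt{ak}\,R\le(P+Q-\sqrt k)\|h\|_2+2\sigma\le\gamma\sqrt k\,\|h\|_2+2\sigma.
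\]
The integer $ak$ is at least $2$, so $\delta_2+\delta_d\le1+\delta_{ak}$. Taking square roots in Lemma \ref{lem:round},
\[
\sqrt{1-\delta_d}\,\|h\|_2\le2\epsilon+\sqrt{1+\delta_{ak}}\,R
\le2\epsilon+\sqrt{1+\delta_{ak}}\Big(\frac{\gamma}{\sqrt a}\|h\|_2+\frac{2\sigma}{\sqrt{ak}}\Big).
\]
Solving for $\|h\|_2$ gives the first inequality in \eqref{eq:main}. The second is immediate from the formulas for $C_0$ and $C_1$, because $\gamma\ge\kappa\ge0$. \qed

\end{document}
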